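# Swap-Robust Stable Matchings under Strict Preferences in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching is *$d$-robust* if it is stable and stays stable after any $d$ swaps of adjacent entries in the preference lists. Chen, Skowron, and Sorge showed that for Stable Marriage with strict lists and $n$ agents per side, a $d$-robust matching can be found in $O(n^4)$ time if one exists. We reduce this time to $O(m)$, where $m=O(n^2)$ is the size of the input. Within the same deterministic bound we also find the largest attainable $d$. Both results allow arbitrary quotas on the two sides.

For Stable Roommates with strict lists, which these authors left open, we handle a given $d$ in deterministic linear time and maximize $d$ in expected linear time, again with arbitrary quotas. For bipartite instances, we find a $d$-robust matching of minimum egalitarian cost in $m^{1+o(1)}$ time. All these algorithms use one weighted 2-CNF formula of linear size, which describes the $d$-robust matchings for every $d$ at once. Finally, for Stable Marriage with incomplete lists and every $1\le d\le n-1$, deciding whether a $d$-robust matching exists takes $\Omega(n^2)$ queries to the lists, even with randomization.

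## 1 Introduction

An instance of Stable Marriage [11] consists of two sets $U$ and $W$ of $n$ agents each, where every agent strictly ranks some of the agents on the other side. A matching is *stable* if no two agents would both rather be with each other than keep their current assignment. Stable Roommates is the same problem without the division into two sides. In both problems one may also give each agent a *quota*, the number of partners it can take [2, 18].

Reported rankings can be slightly wrong, and a small correction may already destroy stability. Chen, Skowron, and Sorge [6] therefore call a matching *$d$-robust* if it is stable in every preference profile that arises from the reported one by at most $d$ swaps of adjacent entries. Their main theorem finds a $d$-robust matching for Stable Marriage, or reports that there is none, in $O(n^4)$ time. An ordinary stable matching takes only linear time. We show that robustness, too, can be achieved in linear time.

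**Most robust matchings.** Often no particular $d$ is prescribed, and one wants the stable matching that withstands the most swaps. It need not be optimal for either side.

**Example 1.1.** Take four agents per side with the following lists, where the best entry comes first and indices are modulo 4:
$$u_i\colon\ w_i\ \ w_{i+1}\ \ w_{i+2}\ \ w_{i+3},\qquad\qquad w_i\colon\ u_{i+1}\ \ u_{i+3}\ \ u_{i+2}\ \ u_i .$$
Let $M_t$ match each $u_i$ with $w_{i+t}$. Then $M_0$ is the $U$-optimal stable matching and $M_3$ is the $W$-optimal one. For each of them, a single swap suffices to turn a pair of $M_1$ into a blocking pair. In contrast, every pair outside $M_1$ needs two swaps before it blocks $M_1$. Thus $M_1$ is 1-robust. ⋄

**Our contributions.** All preference lists in this paper are strict, and they may be incomplete. Let $m$ be the number of agents plus the total length of their lists. Table 1 summarizes the running times.

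Our central result is structural (Theorem 3.7). In $O(m)$ time we build a weighted 2-CNF formula such that, for every $d$, the $d$-robust matchings correspond exactly to the assignments that satisfy all clauses of weight at most $d$. It has the following consequences (Theorems 3.10 and 3.11).

- For a given $d$, a $d$-robust matching is found or ruled out in deterministic $O(m)$ time. This includes non-bipartite instances, and so answers for robustness the question in [6, Section 6] about Stable Roommates.
- A most robust matching is found in deterministic $O(m)$ time in bipartite instances. In general, one is found in expected $O(m)$ time whenever a stable matching exists.
- The minimum egalitarian cost of a $d$-robust matching is computed in $m^{1+o(1)}$ time in bipartite instances. In general it is approximated within a factor of 2 in polynomial time.

For Stable Marriage, the resulting $O(n^2)$ bound for a given $d$ is optimal for each $1\le d\le n-1$ (Theorem 4.1).

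| Task | Stable Marriage, from [6] | Bipartite, any quotas | Non-bipartite, any quotas |
|---|---|---|---|
| $d$-robust matching | $O(n^4)$ | $O(m)$ | $O(m)$ |
| Most robust matching | $O(n^4\log n)$ by binary search | $O(m)$ | $O(m)$ expected, $O(m\log m)$ deterministic |
| $d$-robust matching of minimum egalitarian cost | linear program with $O(n^4)$ constraints | $m^{1+o(1)}$ | 2-approximation (NP-hard for $d=0$ [9]) |

*Table 1: Results for strict preferences. For Stable Marriage, $m=O(n^2)$.*

The idea behind the formula is as follows. An adversary who wants a pair to block can divide $d$ swaps between its two lists in $d+1$ ways, so a direct encoding uses up to $d+1$ clauses per pair. Now suppose that the adversary moves an entry of the list of $a$ forward past $b$, where $b$ is worse than the current partner of $a$ but is matched to $a$ in some other stable matching. Such an agent $b$ already prefers $a$ to its own partner. It would therefore have been cheaper to move $b$ forward and do nothing else. Hence only attacks that stay between two consecutive stable partners matter, and each pair admits only a constant number of these.

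**Related work.** The closest work is [6], whose $O(n^4)$ bound is, to our knowledge, the best previously published. It enumerates quadruples of agents and adds arcs to the rotation digraph, partly following Mai and Vazirani [19]. It also shows that the problem becomes NP-hard with ties. The number of swaps needed to make a given pair block is implicit in [6]. Boehmer and Boehmer [4] use it to compute the robustness of a *given* matching in quadratic time. Other notions of robustness concern explicitly listed profiles [12, 19] or perturbed attribute weights [23].

We use several classical ideas. Stable roommates matchings were described by 2-CNF formulas by Gusfield and Irving [16] and Feder [9, 10]. Threshold variables for stable marriage appear in Gent et al. [13]. The passage to a bipartite double cover is used by Dean and Munshi [7]. The facts in Section 3.1 are essentially known [2, 3, 8, 15, 16], and we include proofs to obtain them in the form and with the running time that we need.

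Quadratic lower bounds for finding an ordinary stable matching are due to Ng and Hirschberg [20] and Gonczarowski et al. [14]. Our lower bound concerns the existence question, which is trivial for $d=0$.

## 2 Basic Definitions and Notation

Write $[k]=\{1,\dots,k\}$ and $(x)_+=\max(x,0)$. A *profile* $P$ consists of a finite set $A$ of agents and, for each $a\in A$, an integer quota $q_a\ge1$ and a strictly ordered list of $\ell_a$ other agents. The *rank* $\operatorname{rk}_a(b)$ is the number of entries before $b$ in the list of $a$. Let $E$ be the set of pairs of agents that list each other.

The *size* of $P$ is $m=|A|+\sum_a\ell_a$. We work on a word RAM, where radix sorting produces $E$, with both ranks of every pair, in $O(m)$ time. The profile is *bipartite* if $A$ is partitioned into $U$ and $W$ and every agent lists only agents of the other part. A *marriage profile* is a bipartite profile in which all quotas are 1.

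**Cutoffs and stability.** A *matching* is a set $M\subseteq E$ in which the partner set $M(a)$ of each agent $a$ has at most $q_a$ members. Agent $a$ is *full* if $|M(a)|=q_a$. Its *cutoff* $r_M(a)$ is the rank of its worst partner if it is full, and $\ell_a$ otherwise. Thus every partner of $a$ has rank at most $r_M(a)$, and no non-partner has rank exactly $r_M(a)$.

For $\{a,b\}\in E$, we say that $a$ *wants* $b$ in $M$ if $\operatorname{rk}_a(b)<r_M(a)$. A pair in $E\setminus M$ *blocks* $M$ if its agents want each other. The matching is *stable* if no pair blocks it.

**Robustness.** A *swap* exchanges two adjacent entries of one list.

**Definition 2.1** ([6], for marriage profiles). Let $d\ge0$ be an integer. A matching is *$d$-robust* if it is stable in every profile obtained from $P$ by at most $d$ swaps.

The *robustness* of a stable matching is the largest such $d$, or $\infty$ if there is no largest one. A stable matching of maximum robustness is *most robust*.

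**Social criteria.** A matching is *perfect* if every agent is full. Its *egalitarian cost* is
$$\eta(M)=\sum_{a\in A}\ \sum_{b\in M(a)}\operatorname{rk}_a(b)\;+\sum_{a:\,M(a)=\emptyset}\ell_a .$$
For marriage profiles these are the notions of [6].

## 3 A Linear-Time Algorithm for Finding Robust Matchings

Section 3.1 assigns to each agent a sequence of possible partner sets. Section 3.2 expresses robustness in terms of these sequences. Section 3.3 derives the algorithms.

### 3.1 Preliminaries

We begin with the familiar opposition of interests between two stable matchings (see [2, 16]).

**Lemma 3.1.** *Let $M$ and $N$ be stable matchings of the same profile.*

1. *If $M(a)\ne N(a)$, then $a$ is full in both matchings and $r_M(a)\neq r_N(a)$.*
2. *Every pair in $N\setminus M$ can be written as $\{a,b\}$ with $r_M(a)<\operatorname{rk}_a(b)$ and $r_N(b)<r_M(b)$. In particular, exactly one of its agents wants the other in $M$.*

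*Proof.* Let $X=\{a: r_M(a)<r_N(a)\}$ and $Y=\{a:r_N(a)<r_M(a)\}$. Agents in $X$ are full in $M$, and agents in $Y$ are full in $N$.

A pair in $N\setminus M$ does not block $M$. It can therefore be written as $\{a,b\}$ with $r_M(a)<\operatorname{rk}_a(b)\le r_N(a)$, and then $a\in X$. Likewise every pair in $M\setminus N$ has an agent in $Y$, and hence at most one in $X$. It follows that
$$|N\setminus M|\le\sum_{a\in X}|N(a)\setminus M(a)|\le\sum_{a\in X}|M(a)\setminus N(a)|\le|M\setminus N| .$$
The same inequalities hold with $M$ and $N$ exchanged and $Y$ in place of $X$. So all of them are equalities.

Consequently, each pair in the symmetric difference of $M$ and $N$ has one agent in $X$ and one in $Y$, and $|M(a)|=|N(a)|=q_a$ for all $a\in X\cup Y$. Both statements follow. For the last sentence of the lemma, note that $\operatorname{rk}_b(a)\le r_N(b)<r_M(b)$. ∎

The two extreme stable matchings are given by deferred acceptance.

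**Proposition 3.2** (see [2, 11, 16]). *For a bipartite profile one can compute in $O(m)$ time stable matchings $M_U$ and $M_W$ such that, for every stable matching $N$ and all $u\in U$ and $w\in W$,*
$$r_{M_U}(u)\le r_N(u)\le r_{M_W}(u)\qquad\text{and}\qquad r_{M_W}(w)\le r_N(w)\le r_{M_U}(w).$$

By Lemma 3.1(1), the distinct partner sets that an agent $a$ has in the stable matchings of a bipartite profile have distinct cutoffs. Denote these sets by $S_a(1),\dots,S_a(k_a)$, ordered so that their cutoffs satisfy $p_a(1)<\dots<p_a(k_a)$. Clearly $k_a\le\ell_a+1$. They can be computed by rotation elimination, as in Gusfield [15] and, with quotas, in [3, 8].

**Lemma 3.3.** *In a bipartite profile, for every $a$ and $j<k_a$, the set $S_a(j+1)$ arises from $S_a(j)$ by deleting one agent and adding the agent of rank $p_a(j+1)$. All sets $S_a(1)$, all these exchanges, and all numbers $p_a(j)$ can be computed in $O(m)$ time.*

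*Proof.* We treat the agents of $U$; for $W$, exchange the sides. Maintain a stable matching $M$, initially $M_U$. For $u\in U$, let $\operatorname{next}(u)$ be the first agent $w$ of rank greater than $r_M(u)$ in the list of $u$ such that $\{u,w\}\in E$ and $w$ wants $u$ in $M$. For every stable matching $N$,
$$r_M(u)<r_N(u)\ \Longrightarrow\ \operatorname{next}(u)\text{ exists and }\operatorname{rk}_u(\operatorname{next}(u))\le r_N(u).\tag{1}$$
Indeed, $u$ is full in $N$ by Lemma 3.1(1), so its worst partner $w$ in $N$ has rank $r_N(u)$. Then $\{u,w\}\in N\setminus M$, and $u$ does not want $w$ in $M$. By Lemma 3.1(2), $w$ wants $u$.

*Finding a cycle.* Call $u$ *active* if $M(u)\ne M_W(u)$, or equivalently if $r_M(u)<r_{M_W}(u)$. Let $u$ be active and $w=\operatorname{next}(u)$. We claim that $r_{M_W}(w)<r_M(w)$.

If $\{u,w\}\in M_W$, then $M(w)\ne M_W(w)$, and the claim follows from Lemma 3.1(1) and Proposition 3.2. Otherwise, (1) shows that $u$ wants $w$ in $M_W$. Stability of $M_W$ then gives $r_{M_W}(w)<\operatorname{rk}_w(u)<r_M(w)$.

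So $w$ is full in $M$, and its worst partner in $M$, which we call $\sigma(u)$, is not in $M_W(w)$. Hence $\sigma(u)$ is active. As long as there are active agents, $\sigma$ therefore has a cycle $u_0,\dots,u_{t-1}$, with $\sigma(u_i)=u_{i+1}$ and indices modulo $t$. The agents $w_i=\operatorname{next}(u_i)$ are distinct, because their worst partners are.

*Eliminating the cycle.* Obtain $M'$ by replacing each pair $\{u_{i+1},w_i\}$ with $\{u_i,w_i\}$. The cutoff of $u_i$ rises to $\operatorname{rk}_{u_i}(w_i)$, the cutoff of $w_i$ falls, and all other cutoffs are unchanged.

Suppose that $\{u,w\}$ blocks $M'$, with $u\in U$. It is not a removed pair, because $w_i$ does not want $u_{i+1}$ in $M'$. So it is not in $M$. Since $w$ wants $u$ in $M'$, it also does in $M$, and hence $u$ does not want $w$ in $M$. Thus $u=u_i$ for some $i$, and $r_M(u)<\operatorname{rk}_u(w)<\operatorname{rk}_u(w_i)$. This contradicts the definition of $\operatorname{next}(u)$, so $M'$ is stable.

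Continue with $M'$ until no agent is active. By (1), no agent of $U$ skips a cutoff that it has in a stable matching. Each $u$ therefore passes through $S_u(1),\dots,S_u(k_u)$, and each step is an exchange of the stated kind.

*Running time.* Cutoffs only rise in $U$ and only fall in $W$. So the pointer that searches for $\operatorname{next}(u)$ only moves down the list of $u$, and the pointer to the worst partner of $w$ only moves up the list of $w$. These moves cost $O(m)$ in total.

Keep a $\sigma$-path of active agents on a stack, and evaluate $\sigma$ at the top. If the result is not on the stack, push it. Otherwise a top segment of the stack is a cycle, which we pop and eliminate. The rest is still a $\sigma$-path of active agents: a remaining agent $u$ keeps its partners, and if $\sigma(u)$ also remains, then $\operatorname{next}(u)$ keeps its partners too.

Whenever the stack is empty, push an active agent. One scan of $U$ supplies these agents, since inactive agents stay inactive. Every pop raises a cutoff, so there are $O(m)$ stack operations. ∎

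Now let $P$ be an arbitrary profile. Its *double cover* $P^\times$ is the bipartite profile with agents $a^+$ and $a^-$ of quota $q_a$ for each $a\in A$. The list of $a^+$ is that of $a$ with every entry $b$ replaced by $b^-$. The list of $a^-$ is that of $a$ with every $b$ replaced by $b^+$.

From now on, $k_a$, $p_a(j)$, and $S_a(j)$ denote the data of $a^+$ in $P^\times$, with the signs dropped. Call $\{a,b\}\in E$ a *candidate pair* if $\{a^+,b^-\}$ belongs to a stable matching of $P^\times$, that is, if $b\in S_a(j)$ for some $j$. This is symmetric in $a$ and $b$, because exchanging all signs is an automorphism of $P^\times$.

By Lemma 3.3, an agent deleted from the sequence $S_a(1),S_a(2),\dots$ is never added again. For a candidate pair, the indices $j$ with $b\in S_a(j)$ thus form an interval $[f_{ab},g_{ab}]$. If $f_{ab}>1$, then $\operatorname{rk}_a(b)=p_a(f_{ab})$. Hence, for $j\in[k_a]$,
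$$j<f_{ab}\ \Longrightarrow\ p_a(j)<p_a(j+1)\le\operatorname{rk}_a(b),\qquad\quad j>g_{ab}\ \Longrightarrow\ \operatorname{rk}_a(b)<p_a(j).\tag{2}$$
Lemma 3.3 yields all candidate pairs and their intervals in $O(m)$ time.

**Lemma 3.4.** *Let $M$ be a stable matching of $P$.*

1. *Every agent $a$ has a unique* state *$s_M(a)\in[k_a]$ with $M(a)=S_a(s_M(a))$ and $r_M(a)=p_a(s_M(a))$.*
2. *In every candidate pair outside $M$, exactly one agent wants the other in $M$.*

*Proof.* Replace each $\{a,b\}\in M$ by $\{a^+,b^-\}$ and $\{a^-,b^+\}$. In the resulting matching of $P^\times$, both copies of $a$ have cutoff $r_M(a)$, so this matching is stable. The first statement now follows from the definition of $S_a$, and the second from Lemma 3.1(2) applied to $P^\times$. ∎

### 3.2 Characterization of Robustness by Weighted Clauses

For a matching $M$ and a pair $\{a,b\}\in E\setminus M$, define the *price*
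$$c_M(a,b)=\big(\operatorname{rk}_a(b)-r_M(a)\big)_+ +\big(\operatorname{rk}_b(a)-r_M(b)\big)_+ .$$
The *margin* $\mu(M)$ is the least price of a pair in $E\setminus M$. Here and below, the minimum of an empty set is $\infty$. For marriage profiles, the next lemma is contained in [4, 6].

**Lemma 3.5.** *A matching $M$ is $d$-robust if and only if $\mu(M)>d$.*

*Proof.* It suffices to show that $(\operatorname{rk}_a(b)-r_M(a))_+$ is the least number of swaps in the list of $a$ that make $a$ want a non-partner $b$. This is clear if $a$ already wants $b$.

Otherwise $a$ is full, all its partners precede $b$, and $b$ must overtake some partner $x$. This reverses the order of $x$ and $b$. For every entry $z$ between them, it also reverses the order of $x$ and $z$ or that of $z$ and $b$. A swap reverses only one pair, so at least $\operatorname{rk}_a(b)-\operatorname{rk}_a(x)\ge\operatorname{rk}_a(b)-r_M(a)$ swaps are needed. Moving $b$ directly in front of the worst partner attains this bound. ∎

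We now define the formula. Its variable $y_{a,j}$ expresses that the state of $a$ is at least $j$. For $\{a,b\}\in E$, let $i_{ab}$ be the number of indices $j\in[k_a]$ with $p_a(j)<\operatorname{rk}_a(b)$.

**Definition 3.6.** The weighted 2-CNF formula $\Phi$ has variables $y_{a,j}$ for $a\in A$ and $j\in[k_a+1]$, and the following clauses.

- **(C1)** For every agent $a$, the clauses $y_{a,1}$, $\neg y_{a,k_a+1}$, and $y_{a,j+1}\to y_{a,j}$ for $j\in[k_a]$. They have weight 0.
- **(C2)** For every candidate pair and both orders $(a,b)$ of its agents, the two clauses expressing $y_{a,g_{ab}+1}\leftrightarrow\neg y_{b,f_{ba}}$. They have weight 0.
- **(C3)** For every agent $a$ and $j\in[k_a-1]$, the *gap clause* $y_{a,j}\to y_{a,j+1}$. It has weight $p_a(j+1)-p_a(j)$.
- **(C4)** For every non-candidate pair $\{a,b\}\in E$, every $\alpha\in\{i_{ab},i_{ab}+1\}\cap[k_a]$, and every $\beta\in\{i_{ba},i_{ba}+1\}\cap[k_b]$, the clause $\neg y_{a,\alpha}\vee\neg y_{b,\beta}$. It has weight
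$$\big(\operatorname{rk}_a(b)-p_a(\alpha)\big)_+ +\big(\operatorname{rk}_b(a)-p_b(\beta)\big)_+ .$$

Let $\Phi_d$ consist of the clauses of weight at most $d$. For a stable matching $M$, let $y(M)$ be the assignment in which $y_{a,j}$ is true exactly when $s_M(a)\ge j$.

**Theorem 3.7.** *For every profile of size $m$, the formula $\Phi$ has $O(m)$ clauses with weights in $\{0,\dots,m\}$, and it can be built in $O(m)$ time. Moreover:*

1. *The map $M\mapsto y(M)$ is a bijection from the stable matchings to the satisfying assignments of $\Phi_0$. Its inverse can be evaluated in $O(m)$ time.*
2. *For every stable matching $M$, the margin $\mu(M)$ is the least weight of a clause that $y(M)$ violates.*

*Consequently, for every $d\ge0$, the $d$-robust matchings correspond bijectively to the satisfying assignments of $\Phi_d$.*

*Proof.* Each agent $a$ contributes $O(k_a)$ clauses, and each pair contributes at most four. All numbers $i_{ab}$ for a fixed $a$ are found by one scan of its list. Together with Lemma 3.3 this gives the bounds on size and time.

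The assignments satisfying (C1) are exactly those that choose a state $s(a)\in[k_a]$ for each agent and make $y_{a,j}$ true precisely for $j\le s(a)$. For such an assignment, (C2) says that
$$s(a)>g_{ab}\iff s(b)<f_{ba}\tag{3}$$
for both orders of every candidate pair. The gap clause for $(a,j)$ is violated exactly when $s(a)=j$. A clause in (C4) is violated exactly when $s(a)\ge\alpha$ and $s(b)\ge\beta$.

In Steps 1–3, let $M$ be a stable matching and $s=s_M$.

*Step 1: $y(M)$ satisfies (C2).* If a candidate pair $\{a,b\}$ is in $M$, then both states lie in their intervals. Both sides of (3) are then false, in either order.

If the pair is not in $M$, then neither state lies in its interval. By Lemma 3.4(2), exactly one agent, say $a$, wants the other. By (2), $s(a)>g_{ab}$ and $s(b)<f_{ba}$. So both sides of (3) are true for $(a,b)$ and false for $(b,a)$.

*Step 2: every violated clause has weight at least $\mu(M)$.* Suppose that the gap clause for $(a,j)$ is violated, so $r_M(a)=p_a(j)$. Let $b$ be the agent of rank $p_a(j+1)$ in the list of $a$. By Lemma 3.3, $\{a,b\}$ is a candidate pair. It is not in $M$, and $a$ does not want $b$. By Lemma 3.4(2), $b$ wants $a$. Therefore $c_M(a,b)=p_a(j+1)-p_a(j)$, which is the weight of the clause.

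Suppose next that a clause in (C4) is violated. Its pair $\{a,b\}$ is not a candidate pair and hence is not in $M$. Since $r_M(a)\ge p_a(\alpha)$ and $r_M(b)\ge p_b(\beta)$, the price $c_M(a,b)$ is at most the weight of the clause.

As $M$ is stable, $\mu(M)\ge1$. In particular, $y(M)$ satisfies $\Phi_0$.

*Step 3: for every $\{a,b\}\in E\setminus M$, some violated clause has weight at most $c_M(a,b)$.* First suppose that
$$s(a)<k_a\quad\text{and}\quad p_a(s(a)+1)\le\operatorname{rk}_a(b).\tag{4}$$
Then the gap clause for $(a,s(a))$ is violated, and its weight is at most $\operatorname{rk}_a(b)-r_M(a)\le c_M(a,b)$. The same argument applies with $a$ and $b$ exchanged.

Now suppose that (4) fails in both orders. Then $\{a,b\}$ is not a candidate pair. Otherwise, by Step 1, one of the two states would be smaller than the left end of its interval, and (2) would give (4). Furthermore $s(a)\ge i_{ab}$, since $s(a)<i_{ab}$ would also give (4). Likewise $s(b)\ge i_{ba}$. Put
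$$\alpha=\min\{s(a),\,i_{ab}+1\},\qquad\beta=\min\{s(b),\,i_{ba}+1\}.$$
The clause $\neg y_{a,\alpha}\vee\neg y_{b,\beta}$ belongs to (C4) for this pair, and it is violated.

If $\alpha=s(a)$, then $p_a(\alpha)=r_M(a)$. If $\alpha<s(a)$, then $\alpha=i_{ab}+1$, and so $\operatorname{rk}_a(b)\le p_a(\alpha)<r_M(a)$. In both cases
$$\big(\operatorname{rk}_a(b)-p_a(\alpha)\big)_+=\big(\operatorname{rk}_a(b)-r_M(a)\big)_+ .$$
The same holds for $b$, so the weight of the clause is exactly $c_M(a,b)$.

Steps 2 and 3 prove the second statement.

*Step 4: every satisfying assignment of $\Phi_0$ comes from a stable matching.* Let $s$ be its choice of states. For a candidate pair, the two instances of (3) give
$$s(a)\in[f_{ab},g_{ab}]\iff s(b)\in[f_{ba},g_{ba}].$$
Thus $b\in S_a(s(a))$ if and only if $a\in S_b(s(b))$. The sets $S_a(s(a))$ are therefore the partner sets of a matching $M$, and $r_M(a)=p_a(s(a))$ for all $a$. One pass over the candidate pairs constructs $M$.

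Consider a candidate pair outside $M$. By (3), one of its two states is smaller than the left end of its interval. By (2), that agent does not want the other, so the pair does not block.

If a non-candidate pair $\{a,b\}$ blocked $M$, then $s(a)\ge i_{ab}+1$ and $s(b)\ge i_{ba}+1$. The clause in (C4) with $\alpha=i_{ab}+1$ and $\beta=i_{ba}+1$ would then exist and be violated. Its weight is 0, a contradiction. So $M$ is stable, and the assignment is $y(M)$.

The states determine the matching, so the map is also injective. This proves the first statement. The final assertion follows from the two statements and Lemma 3.5. ∎

**Example 3.8.** In Example 1.1, the double cover consists of two copies of the profile. The pairs of $M_0$, $M_1$, and $M_3$ are candidate pairs. Those of $M_2$ are not, by Lemma 3.4(2) applied to $M_1$. So every agent has three states, with cutoffs $0,1,3$, and two gap clauses, with weights 1 and 2.

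The formula $\Phi_1$ excludes state 1. It thereby excludes state 3, because the partner of an agent in state 3 is in state 1. Hence $M_1$ is the only 1-robust matching. The formula $\Phi_2$ also excludes state 2 and is unsatisfiable. ⋄

### 3.3 Algorithms for Robust Matchings

We use the standard description of 2-satisfiability. The *implication graph* of a 2-CNF formula has the literals as vertices. Each clause $\lambda\vee\kappa$ contributes the arcs $\neg\lambda\to\kappa$ and $\neg\kappa\to\lambda$, where a unit clause $\lambda$ is read as $\lambda\vee\lambda$. The formula is unsatisfiable exactly when some literal and its negation lie in the same strong component. The components, and a satisfying assignment if there is one, can be found in linear time [1].

We also need a standard search for bottleneck paths.

**Lemma 3.9.** *Let a digraph be given with a source vertex and with arcs sorted by nonnegative integer weight. In linear time one can compute, for every vertex $v$, the least $d\ge0$ such that $v$ is reachable from the source by arcs of weight at most $d$.*

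*Proof.* Mark the source, and insert the arcs in order. Whenever the new arc leads from a marked to an unmarked vertex, search from its head through the arcs inserted so far, entering only unmarked vertices. Mark the vertices found and label them with the weight of the new arc. Each vertex is searched once, so each arc is inspected at most twice. ∎

We can now prove the main theorem.

**Theorem 3.10.** *Let $P$ be a profile of size $m$ with strict preferences and arbitrary quotas.*

1. *Given $d$, one can find a $d$-robust matching, or report that none exists, in deterministic $O(m)$ time.*
2. *If $P$ is bipartite, one can find a most robust matching and its robustness in deterministic $O(m)$ time.*
3. *For arbitrary $P$, one can find a most robust matching and its robustness, or report that no stable matching exists, by an always correct randomized algorithm in expected $O(m)$ time. Deterministically, $O(m\log m)$ time suffices.*

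*Proof.* For the first statement, solve $\Phi_d$ and apply Theorem 3.7.

For the other two, sort the clauses by weight using bucket sort. Let $t^*$ be the least $d$ for which $\Phi_d$ is unsatisfiable. If $t^*=0$, there is no stable matching. Otherwise the maximum robustness is $t^*-1$, and the first statement with $d=\min\{t^*-1,m\}$ yields a most robust matching. So it suffices to compute $t^*$. Binary search does this in $O(m\log m)$ time.

*The bipartite case.* Substitute $z_{u,j}=y_{u,j}$ for $u\in U$ and $z_{w,j}=\neg y_{w,j}$ for $w\in W$. A two-literal clause in (C1) or (C3) has literals of opposite signs that belong to one agent. A clause in (C2) or (C4) has literals of equal sign that belong to opposite sides. After the substitution, every two-literal clause is therefore an implication $z\to z'$ between variables.

Form a digraph $D$ on the $z$-variables and two further vertices $\top$ and $\bot$. Each implication becomes an arc, a unit clause $z$ becomes $\top\to z$, and a unit clause $\neg z$ becomes $z\to\bot$. Arcs inherit the weights of their clauses. Let $D_d$ be the subgraph with the arcs of weight at most $d$.

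An assignment satisfies $\Phi_d$ exactly when no arc of $D_d$ leaves the set consisting of $\top$ and the true variables. Thus $\Phi_d$ is satisfiable exactly when $\bot$ is unreachable from $\top$ in $D_d$. Lemma 3.9 gives $t^*$ in $O(m)$ time.

*The general case.* Let $I$ be the implication graph of $\Phi$, with the weights of the clauses on the arcs. Let $I_d$ be its subgraph with the arcs of weight at most $d$. For a literal $\lambda$, let $t(\lambda)$ be the least $d$ such that $\lambda$ and $\neg\lambda$ are strongly connected in $I_d$. Then $t^*=\min_\lambda t(\lambda)$.

Consider a set of the form $B=\{\lambda:t(\lambda)<\tau\}$, where $\tau$ may be $\infty$. We claim that for $\lambda\in B$, the value $t(\lambda)$ is unchanged when computed in the induced subgraph $I[B]$.

Let $K$ be the strong component of $\lambda$ in $I_{t(\lambda)}$. Negating all literals reverses all arcs of this graph, so the negations of the members of $K$ also form a strong component. That component contains $\neg\lambda\in K$, and hence equals $K$. Thus $t(\kappa)\le t(\lambda)$ for every $\kappa\in K$, and $K\subseteq B$. The paths between $\lambda$ and $\neg\lambda$ in $I_{t(\lambda)}$ lie inside $K$, which proves the claim.

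We now prune with random pivots, as in quickselect.

> 1. Set $\tau=\infty$. Compute $B=\{\lambda:t(\lambda)<\infty\}$ from the strong components of $I$.
> 2. If $B$ is empty, return $\tau$.
> 3. Choose an arc of $I[B]$ uniformly at random, and let $\lambda$ be its tail. Set $\tau=t(\lambda)$, computed by applying Lemma 3.9 in $I[B]$ from $\lambda$ and from $\neg\lambda$.
> 4. Compute the strong components of $I[B]$ restricted to arcs of weight less than $\tau$. Keep in $B$ only the literals that share a component with their negation. Go to line 2.

By the claim, $B=\{\lambda:t(\lambda)<\tau\}$ whenever line 2 is reached. Each round removes its pivot $\lambda$ from $B$, and every finite $\tau$ is a value of $t$. So the algorithm terminates and returns $t^*$.

Suppose that $I[B]$ has $h$ arcs at the start of a round. Every vertex of $I[B]$ lies on a cycle, so $|B|\le h$. Filtering the arc list keeps it sorted, and the round takes $O(h)$ time.

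An arc survives the round only if its tail has a strictly smaller $t$-value than the tail of the chosen arc. At most half of the $h^2$ ordered pairs of arcs are in this relation. Hence at most $h/2$ arcs survive in expectation. Summing the geometric series gives expected time $O(m)$. ∎

We next add social criteria. By Lemma 3.1(1), each agent has the same number of partners in all stable matchings. So either all stable matchings are perfect or none is, and Theorem 3.10 also solves the variants that ask for a perfect matching. Costs are handled as follows.

**Theorem 3.11.** *Let $P$ be a profile of size $m$ with strict preferences and arbitrary quotas, and suppose that it has a $d$-robust matching.*

1. *If $P$ is bipartite and its pairs carry integer costs of absolute value $m^{O(1)}$, then a $d$-robust matching of minimum total cost can be found in deterministic $m^{1+o(1)}$ time. The same holds for the egalitarian cost.*
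2. *For arbitrary $P$, one can find in polynomial time a $d$-robust matching whose egalitarian cost is at most twice the minimum over all $d$-robust matchings.*

*Proof.* (1) For $u\in U$ and $2\le j\le k_u$, let $\delta_{u,j}$ be the change in the cost of the pairs at $u$ when $S_u(j-1)$ is replaced by $S_u(j)$. By Lemma 3.3, all these numbers can be computed in $O(m)$ time. Up to an additive constant, the cost of a stable matching is $\sum_{u,j}\delta_{u,j}z_{u,j}$, where true and false are read as 1 and 0.

We apply Picard's reduction [22] to $D_d$. Give each arc of $D_d$ capacity $1+\sum_{u,j}|\delta_{u,j}|$. If $\delta_{u,j}>0$, add an arc $z_{u,j}\to\bot$ of capacity $\delta_{u,j}$. If $\delta_{u,j}<0$, add an arc $\top\to z_{u,j}$ of capacity $-\delta_{u,j}$.

Since $\Phi_d$ is satisfiable, no arc of $D_d$ leaves the source side of a minimum $\top$–$\bot$ cut. The cuts with this property correspond to the $d$-robust matchings, and their capacities equal the costs up to a common additive constant. The network has $O(m)$ arcs with polynomially bounded integer capacities. In such a network a maximum flow, and hence a minimum cut, can be found deterministically in $m^{1+o(1)}$ time [5].

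For the egalitarian cost, give $\{a,b\}$ the cost $\operatorname{rk}_a(b)+\operatorname{rk}_b(a)$. The unmatched agents contribute the same amount in every stable matching.

(2) Each exchange in Lemma 3.3 replaces a partner by one of larger rank. On stable matchings we can therefore write
$$\eta(M)=\eta_0+\sum_{a\in A}\sum_{j=2}^{k_a}\gamma_{a,j}\,y_{a,j},\qquad\text{with }\eta_0\ge0\text{ and }\gamma_{a,j}>0 .$$
Given a satisfiable 2-CNF formula with nonnegative weights on the variables, the algorithm of Gusfield and Pitt [17] finds in polynomial time a satisfying assignment whose true variables have at most twice the minimum total weight. Apply it to $\Phi_d$ with the weights $\gamma_{a,j}$, giving all other variables weight 0. ∎

## 4 Robustness and Query Complexity: A Quadratic Lower Bound

An algorithm with random access to the lists need not read its whole input. We show that this does not help in the worst case. A *query* asks either for the entry at a given position of a given list, or for the position of a given agent in a given list. In either case the answer may be that there is none. The lengths of the lists are known to the algorithm.

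**Theorem 4.1.** *There is a constant $\varepsilon>0$ such that the following holds for all sufficiently large $n$ and all $d\in[n-1]$. Consider a randomized algorithm that decides, with error probability at most $1/3$, whether a marriage profile with $n$ agents per side and possibly incomplete lists has a $d$-robust matching. On some such profile it makes at least $\varepsilon n^2$ queries in expectation.*

*Proof.* We use the block sensitivity argument of Nisan [21]. An *edit* exchanges two entries of one list, not necessarily adjacent. We construct a profile $P$ that has a $d$-robust matching, together with $\Omega(n^2)$ edits at pairwise disjoint positions. Applying any one of these edits gives a profile without a $d$-robust matching.

This suffices. For fixed random bits, the runs on $P$ and on an edited profile agree unless the run on $P$ makes a query whose answer the edit changes. For each edit, this must happen with probability at least $1/3$. Each query is affected by at most one edit. So the expected number of queries on $P$ is at least a third of the number of edits.

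Both constructions below contain a *core* of agents $c_0,\dots,c_d\in U$ and $c'_0,\dots,c'_d\in W$. With indices modulo $d+1$, their lists are
$$c_i\colon\ c'_i\ \ c'_{i+1}\ \cdots\ c'_{i+d},\qquad\qquad c'_i\colon\ c_i\ \ c_{i+1}\ \cdots\ c_{i+d}.$$
Every stable matching contains all pairs $\{c_i,c'_i\}$. Every other pair within the core then has price exactly $d+1$. We fill both sides up to $n$ agents with agents whose lists are empty.

**Case 1: $d\ge n/2$.** Use only the core. Its unique stable matching is $d$-robust by Lemma 3.5. For each $i$ and each $j\in[\lfloor d/2\rfloor]$, take the edit that exchanges the entries of ranks $2j-1$ and $2j$ in the list of $c_i$. It leaves the unique stable matching unchanged and lowers one price to $d$. There are $(d+1)\lfloor d/2\rfloor=\Omega(n^2)$ such edits.

**Case 2: $d<n/2$.** Let $k=\lfloor(n-d-3)/3\rfloor=\Omega(n)$. For $i\in[k]$, add agents $a_i,b_i,x_i\in U$ and $a'_i,b'_i,x'_i\in W$. Also add $w,w'\in W$. Write $C$ for the sequence $c_1\cdots c_d$ and $C'$ for $c'_1\cdots c'_d$. The new lists are
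$$\begin{aligned}
a_i&\colon\ a'_i\ \ C'\ \ w\ \ w', &\qquad a'_i&\colon\ b_1\cdots b_k\ \ a_i\ \ C\ \ x_1\cdots x_k,\\
b_i&\colon\ b'_i\ \ C'\ \ a'_1\cdots a'_k, & b'_i&\colon\ b_i,\\
x_i&\colon\ a'_1\cdots a'_k\ \ x'_i, & x'_i&\colon\ x_i,\\
&& w,\,w'&\colon\ a_1\cdots a_k .
\end{aligned}$$
Each core agent appends to its list the new agents that list it.

Match every $c_i,a_i,b_i,x_i$ with its primed counterpart. Every other pair in $E$ has price at least $d+1$:

- For pairs within the core, this was noted above.
- For a core agent and a new agent, the core agent contributes at least $d+1$.
- For $\{b_i,a'_j\}$, agent $b_i$ does.
- For $\{x_i,a'_j\}$, agent $a'_j$ does.
- For $\{a_i,w\}$ and $\{a_i,w'\}$, agent $a_i$ does.

So this matching is $d$-robust.

For $i,j\in[k]$, take the edit that exchanges $b_i$ and $x_i$ in the list of $a'_j$. These $k^2$ edits use disjoint positions. To analyze the edited profile, we repeatedly remove two agents that rank each other first among the remaining agents. By induction, each removed pair belongs to every stable matching.

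We can remove, in this order, all pairs $\{c_h,c'_h\}$, all pairs $\{b_h,b'_h\}$, all pairs $\{a_h,a'_h\}$ with $h\ne j$, the pair $\{x_i,a'_j\}$, and the pair $\{a_j,w\}$. Hence in every stable matching $w'$ is unmatched and $\{a_j,w'\}$ has price $1\le d$. The edited profile has no $d$-robust matching. ∎

## 5 Conclusion and Open Questions

Under strict preferences, a single weighted formula of linear size records the robustness of every stable matching. For Stable Marriage with possibly incomplete lists, it determines the worst-case complexity of finding a $d$-robust matching as $\Theta(n^2)$ for every $1\le d\le n-1$. The same formula covers quotas and non-bipartite instances, and it reduces the bipartite minimum-cost problem to one minimum cut.

Three questions remain open. First, our linear-time algorithm for maximizing robustness in non-bipartite profiles is randomized. Can the deterministic bound $O(m\log m)$ be lowered to $O(m)$? Second, Theorem 3.11 treats one value of $d$ at a time. In bipartite profiles, can the minimum egalitarian costs for all $d$ be computed together in almost linear time? Third, the profiles in Theorem 4.1 have incomplete lists. Does the same bound hold for complete lists throughout the range $1\le d\le n-1$?

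## References

[1] B. Aspvall, M. F. Plass, and R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters* 8, 1979.

[2] M. Baïou and M. Balinski. Many-to-many matching: Stable polyandrous polygamy (or polygamous polyandry). *Discrete Applied Mathematics* 101, 2000.

[3] V. Bansal, A. Agrawal, and V. S. Malhotra. Polynomial time algorithm for an optimal stable assignment with multiple partners. *Theoretical Computer Science* 379, 2007.

[4] K. Boehmer and N. Boehmer. Worst- and average-case robustness of stable matchings: (Counting) complexity and experiments. arXiv:2408.09160, 2024.

[5] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.

[6] J. Chen, P. Skowron, and M. Sorge. Matchings under preferences: Strength of stability and trade-offs. arXiv:1902.10535, 2019. Also in *EC*, 2019, and *ACM Transactions on Economics and Computation*, 2021. Section numbers refer to the arXiv version.

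[7] B. C. Dean and S. Munshi. Faster algorithms for stable allocation problems. *Algorithmica* 58, 2010.

[8] P. Eirinakis, D. Magos, I. Mourtos, and P. Miliotis. Finding all stable pairs and solutions to the many-to-many stable matching problem. *INFORMS Journal on Computing* 24, 2012.

[9] T. Feder. A new fixed point approach for stable networks and stable marriages. *Journal of Computer and System Sciences* 45, 1992.

[10] T. Feder. Network flow and 2-satisfiability. *Algorithmica* 11, 1994.

[11] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69, 1962.

[12] R. R. Gangam, T. Mai, N. Raju, and V. V. Vazirani. Robust stable matchings: Dealing with changes in preferences. arXiv:2601.07959, 2026.

[13] I. P. Gent, R. W. Irving, D. F. Manlove, P. Prosser, and B. M. Smith. A constraint programming approach to the stable marriage problem. *CP*, 2001.

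[14] Y. A. Gonczarowski, N. Nisan, R. Ostrovsky, and W. Rosenbaum. A stable marriage requires communication. *Games and Economic Behavior* 118, 2019.

[15] D. Gusfield. Three fast algorithms for four problems in stable marriage. *SIAM Journal on Computing* 16, 1987.

[16] D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.

[17] D. Gusfield and L. Pitt. A bounded approximation for the minimum cost 2-SAT problem. *Algorithmica* 8, 1992.

[18] R. W. Irving and S. Scott. The stable fixtures problem: A many-to-many extension of stable roommates. *Discrete Applied Mathematics* 155, 2007.

[19] T. Mai and V. V. Vazirani. Finding stable matchings that are robust to errors in the input. *ESA*, 2018.

[20] C. Ng and D. S. Hirschberg. Lower bounds for the stable marriage problem and its variants. *SIAM Journal on Computing* 19, 1990.

[21] N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing* 20, 1991.

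[22] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science* 22, 1976.

[23] A. Ronen, S. S. Ravi, and S. Kraus. Robustness of stable matchings when attributes and salience determine preferences. arXiv:2602.04115, 2026.
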